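# A ONE-INEQUALITY PROOF OF THE DOMINATION THEOREM FOR LINEAR ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Eldar showed that one minimax problem decides whether a linear estimator is admissible on an arbitrary parameter set and, if it is not, yields an admissible estimator with strictly smaller mean-squared error (MSE). We derive the whole theorem, including existence of the solution, from a single application of the parallelogram law. The proof uses no compactness and no regularity of the minimax objective, and it gives an explicit margin of improvement. We also prove the accompanying optimality and admissibility conditions on an ellipsoid, without semidefinite programming or a duality theorem. Finally, we show that the analogous statement for nonlinear models needs an extra hypothesis, and we supply one.

## 1. INTRODUCTION

Suppose that a deterministic vector $x$, known to lie in a nonempty set $\mathcal U\subseteq\mathbb C^m$, is to be estimated from

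$$y=Hx+w, \tag{1}$$

where the $n\times m$ matrix $H$ is given and the noise $w$ has mean zero and covariance $C_w\succ0$. One estimator *dominates* another on $\mathcal U$ if its MSE is nowhere larger and somewhere smaller. It does so *strictly* if its MSE is smaller at every point of $\mathcal U$. A linear estimator is *admissible* if no linear estimator dominates it.

Admissible linear estimators were characterized by Hoffmann [1] for ellipsoids and by LaMotte [2] for general linear models. Eldar [3, Theorem 1] showed that admissibility can be tested, and an inadmissible estimator improved, by minimizing the worst-case excess MSE. This is the main theorem of [3]; its proof is given in [4].

The usual argument applies general convex optimization to the worst-case excess MSE. Continuity and coercivity give a minimizer by the Weierstrass theorem, strict convexity makes it unique, and the statistical claims are then deduced. (We describe this part of [4] from memory.) On unbounded sets the objective can be discontinuous, so one must work with lower semicontinuity instead. To identify the solution on an ellipsoid, [3] uses Schur's lemma to obtain a semidefinite program (SDP), and then applies Karush-Kuhn-Tucker (KKT) theory.

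In Section 2 we replace the separate steps of the first argument by one inequality. The device is borrowed from the classical proof that a closed convex set in a Hilbert space has a point of least norm [5, Theorem 4.10]. Section 2 alone is a complete proof of the main theorem. The usual proof is not long either, and the gain is that none of the properties above has to be established.

A larger saving comes in Section 3, where the ellipsoidal conditions are obtained by differentiating one explicit function. The idea there, optimizing over the second-moment matrix of a prior, comes from linear minimax estimation [6, 7, 8]; see [9] for a version based on conic duality. Section 4 treats MSE bounds in nonlinear models. No result of the cited works is used in our proofs.

Throughout, $\succ$ and $\succeq$ denote the usual orderings of Hermitian matrices. We write $\|G\|_w^2=\mathrm{Tr}(GC_wG^*)$, which defines a norm on the $m\times n$ matrices because $C_w\succ0$.

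## 2. ADMISSIBILITY AND DOMINATION FROM ONE INEQUALITY

The MSE of the estimator $Gy$ is

$$\epsilon(G,x)=E\|Gy-x\|^2=\|(I-GH)x\|^2+\|G\|_w^2. \tag{2}$$

Given an estimator $G_0y$, define the worst-case excess MSE

$$f(G)=\sup_{x\in\mathcal U}\{\epsilon(G,x)-\epsilon(G_0,x)\}\in(-\infty,+\infty]. \tag{3}$$

**Theorem 1** ([3, Theorem 1]). *Let $\mathcal U\subseteq\mathbb C^m$ be any nonempty set. Then*

1. *$f$ has exactly one minimizer $\widehat G$;*
2. *$G_0y$ is admissible on $\mathcal U$ if and only if $\widehat G=G_0$;*
3. *if $\widehat G\ne G_0$, then $\widehat Gy$ is admissible and strictly dominates $G_0y$ on $\mathcal U$.*

*Proof.* Let $v=\inf f$. This is finite, since $-\epsilon(G_0,x)\le v\le f(G_0)=0$ for any $x\in\mathcal U$. The parallelogram law, applied to both norms in (2), gives

$$2\epsilon\left(\tfrac{G+G'}2,x\right)+\tfrac12\|G-G'\|_w^2\le\epsilon(G,x)+\epsilon(G',x).$$

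Subtracting $2\epsilon(G_0,x)$ and taking the supremum over $x$, we get

$$2v+\tfrac12\|G-G'\|_w^2\le f(G)+f(G')\qquad\text{for all }G,G'. \tag{4}$$

Choose $G_k$, $k\ge1$, with $f(G_k)\to v$. By (4) this sequence is Cauchy; call its limit $\widehat G$. Letting $k\to\infty$ in $\epsilon(G_k,x)-\epsilon(G_0,x)\le f(G_k)$, for each fixed $x$, shows that $f(\widehat G)=v$. With $G'=\widehat G$, inequality (4) becomes

$$f(\widehat G)+\tfrac12\|G-\widehat G\|_w^2\le f(G). \tag{5}$$

This proves part 1. If the MSE of $Gy$ is nowhere larger than that of $\widehat Gy$ on $\mathcal U$, then $f(G)\le f(\widehat G)$, so $G=\widehat G$. Hence $\widehat Gy$ is always admissible. Finally, (5) with $G=G_0$ reads

$$\epsilon(\widehat G,x)\le\epsilon(G_0,x)-\tfrac12\|G_0-\widehat G\|_w^2\qquad\text{for all }x\in\mathcal U. \tag{6}$$

Thus $G_0y$ either equals the admissible estimator $\widehat Gy$ or is strictly dominated by it, which proves parts 2 and 3. □

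Inequality (6) adds to part 3 an explicit margin, uniform over $\mathcal U$. The proof uses no assumption on the rank of $H$. It also takes limits only in the polynomial $\epsilon(\cdot,x)$, never in $f$. It therefore covers cases such as $m=n=1$, $H=C_w=G_0=1$, $\mathcal U=\mathbb C$, where $f(G)=+\infty$ for every $G\ne1$.

## 3. OPTIMALITY CONDITIONS ON AN ELLIPSOID

We now take $\mathcal U=\{x\in\mathbb C^m: x^*Tx\le U^2\}$ with $T\succ0$ and $U>0$. As in [3], $H$ has full column rank. Put

$$Q=H^*C_w^{-1}H,\qquad R=Q^{-1},\qquad L=RH^*C_w^{-1},$$

so that $Ly$ is the least-squares estimator and $LH=I$. With

$$A=(I-G_0H)^*(I-G_0H),\qquad D_G=(I-GH)^*(I-GH)-A,$$

and $h(D)=\max_{x\in\mathcal U}x^*Dx\ge0$, we have

$$f(G)=h(D_G)+\|G\|_w^2-\|G_0\|_w^2. \tag{7}$$

### 3.1. The Dominating Estimator

We work with the compact convex set $\mathcal P=\{P\succeq0:\mathrm{Tr}(PT)\le U^2\}$, which contains $xx^*$ for every $x\in\mathcal U$.

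**Lemma 1.** *Let $D$ be Hermitian and $P\in\mathcal P$. Then $\mathrm{Tr}(DP)\le h(D)$, with equality if and only if some $\lambda\ge0$ satisfies*

$$D\preceq\lambda T,\qquad(\lambda T-D)P=0,\qquad\lambda\,(U^2-\mathrm{Tr}(PT))=0. \tag{8}$$

*Proof.* For $\lambda\ge0$, scaling $x$ shows that $D\preceq\lambda T$ is equivalent to $h(D)\le\lambda U^2$. For such $\lambda$, both terms on the right of

$$\lambda U^2-\mathrm{Tr}(DP)=\mathrm{Tr}((\lambda T-D)P)+\lambda\,(U^2-\mathrm{Tr}(PT))$$

are nonnegative. They vanish exactly when the equalities in (8) hold, since a product of two positive semidefinite matrices has trace zero only if it is zero. The choice $\lambda=h(D)/U^2$ gives the inequality and the necessity of (8). Conversely, (8) gives $h(D)\le\lambda U^2=\mathrm{Tr}(DP)$. □

**Theorem 2** ([3, Theorem 2]). *There exist a matrix $B$ and a scalar $\lambda\ge0$ satisfying the following conditions, and $\widehat G=BL$ for every such pair:*

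1. $QB=B^*Q$;
2. $0\preceq QB\prec Q$;
3. $(I-B)^*(I-B)\preceq\lambda T+A$;
4. $(I-B)^*(I-B)B=(\lambda T+A)B$;
5. $\mathrm{Tr}(B(I-B)^{-1}RT)\le U^2$;
6. $\lambda\left(\mathrm{Tr}(B(I-B)^{-1}RT)-U^2\right)=0$.

*Proof.* We first reduce the six conditions to one equation. Conditions 1 and 2 say that $0\prec Q(I-B)\preceq Q$. Since inversion reverses order, this means that $Q(I-B)=(P+R)^{-1}$ for some $P\succeq0$, that is,

$$I-B=R(P+R)^{-1},\qquad B=P(P+R)^{-1}. \tag{9}$$

Then $B(I-B)^{-1}R=P$, so condition 5 says that $P\in\mathcal P$. Conditions 3, 4 and 6 are (8) for $D=D_{BL}=(I-B)^*(I-B)-A$, because $B$ and $P$ differ by an invertible right factor. By Lemma 1, conditions 1–6 therefore hold for some $\lambda\ge0$ exactly when $B$ has the form (9) with $P\in\mathcal P$ and

$$h(D_{BL})=\mathrm{Tr}(D_{BL}P). \tag{10}$$

*Equation (10) has a solution.* Let $P$ minimize the smooth function

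$$\psi(P)=\mathrm{Tr}\left(R(P+R)^{-1}R\right)+\mathrm{Tr}(AP)$$

over $\mathcal P$, and define $B$ by (9). The derivative of $\psi$ at $P$ in a Hermitian direction $Z$ is

$$-\mathrm{Tr}\left((I-B)Z(I-B)^*\right)+\mathrm{Tr}(AZ)=-\mathrm{Tr}(D_{BL}Z).$$

As $\mathcal P$ is convex, this is nonnegative for $Z=xx^*-P$ with $x\in\mathcal U$. Hence $h(D_{BL})\le\mathrm{Tr}(D_{BL}P)$, and Lemma 1 gives the reverse inequality.

*Every solution gives $\widehat G$.* Put $S=HPH^*+C_w$ and

$$q(G)=\mathrm{Tr}(D_GP)+\|G\|_w^2=\mathrm{Tr}(GSG^*)-2\,\mathrm{Re}\,\mathrm{Tr}(GHP)+\mathrm{Tr}((I-A)P).$$

Since $LS=(P+R)H^*$, we have $BLS=PH^*$. Completing the square yields

$$q(G)-q(BL)=\mathrm{Tr}\left((G-BL)S(G-BL)^*\right)\ge0.$$

By Lemma 1 and (10), for every $G$,

$$h(D_G)+\|G\|_w^2\ \ge\ q(G)\ \ge\ q(BL)\ =\ h(D_{BL})+\|BL\|_w^2.$$

In view of (7), $BL$ minimizes $f$, so $BL=\widehat G$. □

### 3.2. The Admissible Estimators

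The admissibility criterion [3, Theorem 5], which in substance goes back to Hoffmann [1], follows at once.

**Theorem 3.** *The estimator $G_0y$ is admissible on the ellipsoid $\mathcal U$ if and only if $G_0=BL$ for some $B$ satisfying conditions 1, 2 and 5 of Theorem 2.*

*Proof.* If $G_0y$ is admissible, then $G_0=\widehat G$, which has this form by Theorem 2. Conversely, if $G_0$ has this form, then $A=(I-B)^*(I-B)$, so conditions 3, 4 and 6 hold with $\lambda=0$. Hence $\widehat G=G_0$, and Theorem 1 applies. □

## 4. MSE BOUNDS IN NONLINEAR MODELS

For a model with Fisher information $J(x)\succ0$, the Cramér-Rao bound on the MSE of estimators with bias $Mx$ is [3, 10]

$$\mathrm{MSEB}(M,x)=\|Mx\|^2+\mathrm{Tr}\left((I+M)J^{-1}(x)(I+M)^*\right). \tag{11}$$

Domination and admissibility of matrices $M$ are defined as before, with (11) in place of the MSE.

**Theorem 4.** *Let $\mathcal U$ be nonempty, and suppose that $J^{-1}(x)\succeq cI$ on $\mathcal U$ for some $c>0$. Then*

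$$\sup_{x\in\mathcal U}\{\mathrm{MSEB}(M,x)-\mathrm{MSEB}(0,x)\} \tag{12}$$

*has a unique minimizer $\widehat M$, and $\widehat M$ is admissible. If $\widehat M\ne0$, then $\mathrm{MSEB}(\widehat M,x)<\mathrm{MSEB}(0,x)$ throughout $\mathcal U$.*

*Proof.* The function (11) is nonnegative and continuous in $M$. By the parallelogram law and the hypothesis, it satisfies the first displayed inequality in the proof of Theorem 1, with $c\,\mathrm{Tr}(MM^*)$ as the squared norm. That proof uses nothing else. □

This is stated in [3, Theorem 7] without the lower bound on $J^{-1}$, but some such hypothesis is needed.

*Example.* Let $y$ be one exponential observation with mean $x\in\mathcal U=(0,\infty)$, so that $J^{-1}(x)=x^2$. The difference in (12) is $x^2(|M|^2+|1+M|^2-1)$. Its supremum is nonnegative for every $M$, as we see by letting $x\to0$, and equals $0$ for all $M\in[-1,0]$. The minimizer is therefore not unique. Moreover, the nonzero minimizer $M=-1$ has the same bound $x^2$ as $M=0$, and it is dominated by $M=-1/2$, whose bound is $x^2/2$.

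## 5. CONCLUSION

Existence, uniqueness, admissibility and strict domination on an arbitrary parameter set all follow from inequality (4), which also measures the improvement. On an ellipsoid, the six optimality conditions amount to the single equation (10), which is the first-order condition for an explicit smooth function. In nonlinear models, the argument of Section 2 applies whenever the inverse Fisher information is uniformly positive definite on the parameter set.

## 6. REFERENCES

[1] K. Hoffmann, "Admissibility of linear estimators with respect to restricted parameter sets," *Math. Operationsforsch. Statist., Ser. Statist.*, vol. 8, pp. 425–438, 1977.

[2] L. R. LaMotte, "Admissibility in linear estimation," *Ann. Statist.*, vol. 10, no. 1, pp. 245–255, 1982.

[3] Y. C. Eldar, "Dominating and admissible MSE-bounds using saddle-point methods," in *Proc. IEEE ICASSP*, 2006.

[4] Y. C. Eldar, "Comparing between estimation approaches: Admissible and dominating linear estimators," CCIT Report #547, Technion, 2005; *IEEE Trans. Signal Processing*, vol. 54, 2006.

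[5] W. Rudin, *Real and Complex Analysis*, New York: McGraw-Hill, third edition, 1987.

[6] H. Läuter, "A minimax linear estimator for linear parameters under restrictions in form of inequalities," *Math. Operationsforsch. Statist.*, vol. 6, pp. 689–695, 1975.

[7] J. Pilz, "Minimax linear regression estimation with symmetric parameter restrictions," *J. Stat. Planning and Inference*, vol. 13, pp. 297–318, 1986.

[8] N. Gaffke and B. Heiligers, "Bayes, admissible, and minimax linear estimators in linear models with restricted parameter space," *Statistics*, vol. 20, pp. 487–508, 1989.

[9] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, no. 4, pp. 1603–1629, 2018.

[10] Y. C. Eldar, "Uniformly improving the Cramér-Rao bound and maximum-likelihood estimation," *IEEE Trans. Signal Processing*, vol. 54, no. 8, pp. 2943–2956, 2006.
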